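# Order-Sharp Stability Margins for Linear Data-Driven Reachability Using Matrix Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good the data must be, in the worst case, for matrix zonotopes to give accurate reachable sets of an unknown linear system. Data have margin $\kappa$ if the models consistent with a $\kappa$-fold noise bound share a quadratic Lyapunov function. We ask which margin guarantees enclosures within a factor two of the true reachable sets, for zero initial state and zero input. Consider $n\ge2$ states, $m$ inputs, up to $T\ge(n+m)^2$ samples and a horizon $N\ge n^2$, and let $\Psi=\min\{n,\sqrt{n\ln N}\}$. Up to absolute constants, the required margin is $\Psi$ for the best guaranteed method of any kind. It is $\min\{n,\Psi\sqrt{\ln T}\}$ for the standard zonotope recursion with the best right inverse of the regressor matrix. It is $\sqrt n\,\Psi$ for the best right inverse chosen from the regressors alone, a class that includes the pseudoinverse. For finite horizons, two linear programs give a right inverse that attains the second bound.

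**Keywords:** Reachability analysis, data-driven methods, matrix zonotope, lower bounds.

## 1. Introduction

An enclosure of the reachable set certifies safety only if it is small enough to miss the unsafe states. When the enclosure is computed from noisy data, part of its excess size is unavoidable, because many models explain the data. The rest is caused by the method. We quantify both parts for the method that Alanwar et al. (2021) introduced for linear systems. It subtracts the noise set from the measured successor states, multiplies by a right inverse $H$ of the regressor matrix, and propagates zonotopes through the resulting matrix zonotope. The result is sound for every $H$.

Several refinements followed. Alanwar et al. (2023) take $H$ to be the pseudoinverse and describe the consistent models exactly by a constrained matrix zonotope. Zhang et al. (2026) propagate model sets exactly with polynomial set representations. Xie and Alanwar (2026) use the rank-one structure of the generators to improve order reduction. Closest to our question, Xie et al. (2026) choose the right inverse with the smallest sum of row norms, which minimizes a size proxy of the model set. These works establish soundness or compare enclosures with one another. To our knowledge, they leave open when the multi-step output is within a fixed factor of the true reachable set, and what the best right inverse can achieve.

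We measure the quality of the data by quadratic stability of the consistent models, the usual certificate in data-driven control (van Waarde et al., 2022). Passing from this certificate to zonotopes involves several losses. The peak gain of a system of order $n$ can exceed its $H_\infty$ gain by a factor of order $n$ (Boyd and Doyle, 1987). A single right inverse can cost a projection constant, which is at most $\sqrt n$ (Kadec and Snobar, 1971). The zonotope product also drops dependencies. We show that the first two losses multiply when $H$ depends only on the regressors. When $H$ is tuned to the dynamics, all three together cost only $O(n)$.

Our contributions concern factor-two accuracy for zero initial state and input. Theorem 1 collects the resulting thresholds and states the range of $T$ and $N$ in which they are sharp.

- We give a tuned right inverse for which a margin of order $\min\{n,\sqrt{n\ln N\ln T}\}$ suffices, for every noise realization (Theorem 2).
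- We prove lower bounds for all guaranteed methods and for all right inverses that depend only on the regressors (Theorem 3). The second bound covers the pseudoinverse and the row-norm inverse, even with exact propagation of their matrix zonotopes.
- We construct data on which the zonotope recursion diverges for every right inverse, with a margin that matches the first bound up to a constant (Theorem 4).

Section 2 states the problem and the main result. Sections 3 and 4 prove the upper and lower bounds. Section 5 works out an example, and Section 6 concludes.

## 2. Preliminaries and Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Sums of sets are Minkowski sums. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

**Definition 1 (Zonotope product).** A zonotope $\mathcal Z=\langle c,[g^{(j)}]\rangle$ is the set $c+\sum_j[-1,1]g^{(j)}$. A matrix zonotope $\mathcal M=\langle C,[G^{(i)}]\rangle$ is defined in the same way. The standard enclosure of their product (Althoff, 2010; Xie et al., 2026, Eq. (40)) is
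$$\mathcal M\odot\mathcal Z=\big\langle Cc,\ [\,Cg^{(j)},\ G^{(i)}c,\ G^{(i)}g^{(j)}\,]_{i,j}\big\rangle .$$

The unknown system is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\mathcal Z_w=\langle0,G\rangle\neq\{0\},\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$. The data consist of $T$ transitions, taken from trajectories of arbitrary lengths. The successor states form the matrix $X_+$. The regressors $z_t=(x_t,u_t)$ form $\Phi=\begin{bmatrix}X_-\\U_-\end{bmatrix}$, which we assume to have full row rank.

For a right inverse $H$ of $\Phi$, let $h_t^\top$ be its $t$-th row. Let $H_x$ consist of its first $n$ columns, and let $a_t^\top$ be the $t$-th row of $H_x$. Let $\mathcal M_w$ be the matrix zonotope with generators $ge_t^\top$, where $g$ runs over the columns of $G$ and $t=1,\dots,T$. The recursion of Alanwar et al. (2021), evaluated with zonotopes and without order reduction, is
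$$\mathcal M_\Sigma(H)=(X_+-\mathcal M_w)H,\qquad \hat{\mathcal R}_{k+1}=\mathcal M_\Sigma(H)\odot(\hat{\mathcal R}_k\times\mathcal U_k)+\mathcal Z_w,\qquad\hat{\mathcal R}_0=\mathcal X_0.\tag{2}$$
They prove that $\hat{\mathcal R}_k$ contains the true reachable set $\mathcal R_k$.

**Definition 2 (Margin).** Let $\mathcal N(\kappa)$ be the set of models $[A'\ B']$ for which all columns of $X_+-[A'\ B']\Phi$ lie in $\kappa\mathcal Z_w$. The models in $\mathcal N(1)$ are called *consistent*. The data have *margin* $\kappa$ if some $P\succ0$ satisfies $A'^\top PA'\prec P$ for all $[A'\ B']\in\mathcal N(\kappa)$.

Unless stated otherwise, $\mathcal X_0=\{0\}$ and $\mathcal U_k=\{0\}$, so that $\mathcal R_k=\sum_{j<k}A^j\mathcal Z_w$. We call a sequence of sets *accurate* if its $k$-th member lies in $2\mathcal R_k$ for every integer $k\le N$. We allow $N=\infty$.

**Definition 3 (Required margins).** Fix $n,m,T,N$. Consider all systems (1), noise zonotopes and data sets with at most $T$ samples and margin $\kappa$. Each number below is the infimum of the $\kappa\ge1$ for which the stated property holds on all these instances.

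- $\kappa_{\rm opt}$: the reachable sets of every consistent model are accurate.
- $\kappa_{\rm mz}$: the output of (2) is accurate for some right inverse.
- $\kappa_{\rm reg}$: the output of (2) is accurate under one fixed rule $\Phi\mapsto H$. Here the infimum is also over rules.

Every consistent model could have produced the data, so a guaranteed method must enclose the reachable sets of all of them. Hence $\kappa_{\rm opt}$ is the margin required by the best guaranteed method, regardless of computational cost.

**Theorem 1.** *Let $n\ge2$, $T\ge(n+m)^2$ and $n^2\le N\le\infty$, and put $\Psi=\min\{n,\sqrt{n\ln N}\}$. Then*
$$\kappa_{\rm opt}\asymp\Psi,\qquad\kappa_{\rm mz}\asymp\min\{n,\Psi\sqrt{\ln T}\},\qquad\kappa_{\rm reg}\asymp\sqrt n\,\Psi .$$

For $N=\infty$, the three orders are $n$, $n$ and $n^{3/2}$. If $T$ and $N$ are polynomial in $n$, they are $\sqrt{n\ln n}$, $\sqrt n\ln n$ and $n\sqrt{\ln n}$.

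We use the following classical results.

- **S-lemma** (Pólik and Terlaky, 2007). Let $q_1,q_2$ be quadratic forms, with $q_1$ positive somewhere. If $q_1\ge0$ implies $q_2\ge0$, then $q_2\ge\tau q_1$ for some $\tau\ge0$.
- **Small gain** (Zhou et al., 1996). If $A$ is Schur stable and $\delta\max_{|z|=1}\|E(zI-A)^{-1}F\|<1$, then the matrices $A+F\Delta E$ with $\|\Delta\|\le\delta$ share a strict quadratic Lyapunov function.
- **Peak gain** (Boyd and Doyle, 1987). The impulse response of a stable scalar system of order $\ell$ and $H_\infty$ norm at most one has $\ell_1$ norm at most $2\ell+1$.
- **Carlson's inequality** (Carlson, 1934). For $c_k\ge0$, $(\sum_{k\ge1}c_k)^4\le\pi^2\sum_kc_k^2\sum_kk^2c_k^2$.
- **John's theorem** (John, 1948). For every norm $\|\cdot\|_K$ on $\mathbb R^n$ there are an invertible $Q$, points $y_i$ and weights $\alpha_i>0$ such that $|Qx|\le\|x\|_K$ for all $x$, $\|y_i\|_K=1$, $\sum_i\alpha_i=n$ and $\sum_i\alpha_iQy_i(Qy_i)^\top=I$.
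- **Rudin–Shapiro polynomials** (Rudin, 1959). For every power of two $b$, some polynomial $P_b$ of degree $b-1$ with coefficients $\pm1$ satisfies $|P_b|\le\sqrt{2b}$ on the unit circle.

## 3. Upper Bounds on the Required Margin

We first reduce the set product in (2) to one scalar per step. For a zonotope $\mathcal Z=\langle c,[g^{(j)}]\rangle\subset\mathbb R^{n+m}$ and a matrix $A'$, define
$$\omega_H(\mathcal Z)=\sum_t\max_{z\in\mathcal Z}|h_t^\top z|=\|Hc\|_1+\sum_j\|Hg^{(j)}\|_1,\qquad S_N(H,A')=\sum_{j<N}\sum_t\|G^\top(A'^\top)^ja_t\|_1 .$$
The function $\omega_H$ is monotone and subadditive, and it is additive on sets symmetric about the origin. In particular, $S_k(H,A)=\omega_H(\mathcal R_k\times\{0\})$.

**Lemma 1.** *Let $\mathcal X_0$ and $\mathcal U_k$ be arbitrary zonotopes, and put $\mathcal Z_k=\hat{\mathcal R}_k\times\mathcal U_k$. Then*
$$\hat{\mathcal R}_{k+1}=X_+H\mathcal Z_k+\big(1+\omega_H(\mathcal Z_k)\big)\mathcal Z_w.\tag{3}$$
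*Let $\mathcal R'_k(\rho)$ be the reachable set of a consistent model $[A'\ B']$ under the noise bound $\rho\mathcal Z_w$. Suppose that $S_N(H,A')\le S<1/2$ and that $\omega_H(\mathcal R'_k(0)\times\mathcal U_k)\le\varphi$ for $k<N$. Then*
$$\hat{\mathcal R}_k\subseteq\mathcal R'_k(\rho)\quad\text{for }k\le N,\qquad\text{where }\rho=\frac{1+2\varphi}{1-2S}.\tag{4}$$

**Proof.** The generators of $\mathcal M_\Sigma(H)$ are $-gh_t^\top$. For a fixed column $g$ of $G$, they contribute the vectors $-(h_t^\top c)g$ and $-(h_t^\top g^{(j)})g$ to the product. These are parallel, and their absolute coefficients sum to $\omega_H(\mathcal Z_k)$. This gives (3).

Write $X_+=[A'\ B']\Phi+W$, where the columns $w_t$ of $W$ lie in $\mathcal Z_w$. For $z\in\mathcal Z_k$ we have $WHz=\sum_t(h_t^\top z)w_t\in\omega_H(\mathcal Z_k)\mathcal Z_w$. Hence
$$\hat{\mathcal R}_{k+1}\subseteq[A'\ B']\mathcal Z_k+(1+2\omega_H(\mathcal Z_k))\mathcal Z_w .$$
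If (4) holds at a step $k<N$, then $\omega_H(\mathcal Z_k)\le\varphi+\rho S$. Since $1+2\varphi+2\rho S=\rho$, (4) follows by induction. ∎

By (3), merging parallel generators is exact and leaves a number of generators that is linear in $k$. By (4) with $\varphi=0$, the output is accurate whenever $S_N(H,A)\le1/4$. This suggests a *tuned right inverse*, obtained in two steps:

1. Find any consistent model $[A_c\ B_c]$.
2. Minimize $S_N(H,A_c)$ subject to $\Phi H=I$.

For finite $N$, both steps are linear programs of size polynomial in $n,m,T,N$ and the number of noise generators. Neither step needs the margin or the Lyapunov function.

To bound the minimum, we use the norm
$$\|x\|_K=\min\{\|c\|_1:\Phi c=(x,0)\},$$
which depends only on $\Phi$. In the rest of this section, the data have margin $\kappa>1$ and $\mu=\kappa-1$. Accuracy and $S_N$ are invariant under changes of state coordinates, so we assume $P=I$. Then $\|A\|<1$, and we put
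$$D=(I-A^\top A)^{1/2},\qquad D_*=(I-AA^\top)^{1/2}.$$
The estimates for $S_N$ below use only that $[A\ B]$ is consistent, so they also hold for $A_c$.

**Lemma 2.** *There is $\beta>0$ such that $\mathcal Z_w\subseteq\beta D_*\mathbb B$ and $\|x\|_K\le|Dx|/(\beta\mu)$ for all $x$.*

**Proof.** Let $w\in\mathcal Z_w$ maximize $|D_*^{-1}w|$, and let $\beta$ be the maximum. This gives the inclusion.

Fix $x_0\ne0$. By linear programming duality, some $\theta=(f,f')\in\mathbb R^{n+m}$ satisfies $|\theta^\top z_t|\le1$ for all $t$ and $f^\top x_0=\|x_0\|_K$. For $|\delta|\le1$, the model $[A\ B]+\delta\mu w\theta^\top$ lies in $\mathcal N(\kappa)$. Thus $|Ax+vw|\le|x|$ whenever $v^2\le\mu^2(f^\top x)^2$. The S-lemma gives $\tau\ge0$ with
$$|Ax+vw|^2+\tau\mu^2(f^\top x)^2\le|x|^2+\tau v^2\qquad\text{for all }x\in\mathbb R^n,\ v\in\mathbb R.$$
Taking $x=0$ shows $\tau>0$. The matrix $[A\ \ w/\sqrt\tau]$ is therefore a contraction. Hence $ww^\top\preceq\tau D_*^2$, which means $\beta\le\sqrt\tau$. Taking $(x,v)=(x_0,0)$ gives $\sqrt\tau\,\mu\|x_0\|_K\le|Dx_0|$. ∎

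Put $\chi_j(a)=|D_*(A^\top)^ja|$. Lemma 2 yields
$$S_N(H,A)\le\beta\sum_t\sum_{j<N}\chi_j(a_t).\tag{5}$$
Telescoping gives $\sum_{j\ge0}A^jD_*^2(A^\top)^j=\sum_{j\ge0}(A^\top)^jD^2A^j=I$. In particular, $\sum_j\chi_j(a)^2=|a|^2$. Define positive definite matrices $L$ and $M$ by
$$a^\top La=\sum_{j\ge0}(j+1)\chi_j(a)^2,\qquad a^\top M^2a=\sum_{j\ge0}(j+1)^2\chi_j(a)^2 .$$
The eigenvectors of $M$ sort the directions by how long they remember the noise. The next lemma shows that the data pin down the directions with long memory correspondingly well.

**Lemma 3.** *We have $\operatorname{tr}(D^2L)=n$ and $\operatorname{tr}(D^2M)\le2n$. Moreover,*
$$\sum_{j<N}\|DA^jD_*\|_F\le\Psi_+:=\min\{2n,\sqrt{n\ln(eN)}\}.\tag{6}$$

**Proof.** The first telescoping identity gives $L=\sum_iA^i(A^\top)^i$. The second then gives $\operatorname{tr}(D^2L)=n$.

Let $\mathcal J$ be the isometry $a\mapsto(D_*(A^\top)^ja)_{j\ge0}$, and let $\Lambda$ multiply the $j$-th component by $j+1$. Then $|La|=|\mathcal J^\top\Lambda\mathcal Ja|\le|\Lambda\mathcal Ja|=|Ma|$. Thus $L^2\preceq M^2$. The square root is operator monotone, so $I\preceq L\preceq M$. Shifting the index in the definition of $M^2$ gives
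$$AM^2A^\top=M^2-2L+I\succeq(M-I)^2 .$$
We take square roots and traces, and bound the nuclear norm of $AM=(AM^{1/2})M^{1/2}$:
$$\operatorname{tr}M-n\le\operatorname{tr}\big[(AM^2A^\top)^{1/2}\big]\le\|AM^{1/2}\|_F\|M^{1/2}\|_F\le\tfrac12\big(\operatorname{tr}(AMA^\top)+\operatorname{tr}M\big).$$
Hence $\operatorname{tr}(D^2M)=\operatorname{tr}M-\operatorname{tr}(AMA^\top)\le2n$.

The bound (6) follows from standard Hankel-norm estimates. Let $d_j=\|DA^jD_*\|_F$. Then $\sum_j(j+1)d_j^2=\operatorname{tr}(D^2L)=n$, and Cauchy–Schwarz gives the bound $\sqrt{n\ln(eN)}$. Also $d_{i+j}\le\|DA^i\|_F\|A^jD_*\|_F$, and $\sum_i\|DA^i\|_F^2=\sum_j\|A^jD_*\|_F^2=n$. Taking $i=j$ and $i=j+1$ shows that the even and the odd terms each sum to at most $n$. ∎

The number of samples enters through a Gaussian argument of the kind that underlies the extension theorem of Maurey (1974).

**Lemma 4.** *Let $F\mathbb B\subseteq\operatorname{conv}\{\pm z_t\}$, and let $V$ be any matrix for which $FV$ is defined. Some right inverse satisfies $\sum_t|(FV)^\top h_t|\le\sqrt{\pi\ln(2T)}\,\|V\|_F$.*

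**Proof.** The left side is a seminorm in $H$. By duality, its minimum subject to $\sum_tz_th_t^\top=I$ equals the maximum of $\operatorname{tr}Y$ subject to $Yz_t\in FV\mathbb B$ for all $t$. The $z_t$ span $\mathbb R^{n+m}$. Hence a feasible $Y$ equals $FV\Gamma$, where $\Gamma=(FV)^\dagger Y$ satisfies $|\Gamma z_t|\le1$. For a standard Gaussian vector $\xi$,
$$\sqrt{2/\pi}\,\|\Gamma F\|_F\le\mathbb E|(\Gamma F)^\top\xi|\le\mathbb E\max_t|\xi^\top\Gamma z_t|\le\sqrt{2\ln(2T)} .$$
The first step is Jensen's inequality in a singular basis of $\Gamma F$. The second uses the assumed inclusion, and the third is the usual bound on Gaussian maxima. Finally, $\operatorname{tr}Y=\operatorname{tr}(V\Gamma F)\le\|V\|_F\|\Gamma F\|_F$. ∎

**Theorem 2.** *Let the data have margin $1+\mu$, and let $1\le N\le\infty$.*

*(a) If $\mu\ge4\Psi_+$, the reachable sets of every consistent model are accurate.*

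*(b) There is a right inverse depending only on $\Phi$ for which (2) is accurate whenever $\mu\ge4\sqrt n\,\Psi_+$.*

*(c) With the tuned right inverse, (2) is accurate whenever*
$$\mu\ge6\min\Big\{\sqrt{2\pi}\,n,\ \sqrt{\pi n\ln(2T)\ln(eN)}\Big\}.$$

**Proof.** (a) Let $[A'\ B']$ be consistent. The columns of $([A'\ B']-[A\ B])\Phi$ lie in $2\mathcal Z_w$, so $(A'-A)x\in2\|x\|_K\mathcal Z_w$. By Lemma 2 and (6), $\|x\|_K\le2\Psi_+/\mu\le1/2$ on $2\mathcal R_k$ for $k\le N$. Therefore
$$A'(2\mathcal R_k)+\mathcal Z_w\subseteq2A\mathcal R_k+2\mathcal Z_w=2\mathcal R_{k+1},$$
and the claim follows by induction.

(b) Apply John's theorem to $\|\cdot\|_K$, and choose $c_i$ with $\Phi c_i=(y_i,0)$ and $\|c_i\|_1=1$. Put $H_x=\sum_i\alpha_ic_iy_i^\top Q^\top Q$. Then $\Phi H_x=\begin{bmatrix}I\\0\end{bmatrix}$, and we complete $H_x$ to a right inverse. This construction uses only $\Phi$, and its defining properties survive a change of state coordinates. By Cauchy–Schwarz and Lemma 2,
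$$\sum_t\chi_j(a_t)\le\sum_i\alpha_i\chi_j(Q^\top Qy_i)\le\sqrt n\,\|QA^jD_*\|_F\le\frac{\sqrt n}{\beta\mu}\|DA^jD_*\|_F .$$
Now (5) and (6) give $S_N(H,A)\le\sqrt n\,\Psi_+/\mu\le1/4$.

(c) We construct two candidates for the minimization.

For the first, let $v_i$ be orthonormal eigenvectors of $M$ with eigenvalues $\lambda_i$. Choose $c_i$ with $\Phi c_i=(v_i,0)$ and $\|c_i\|_1=\|v_i\|_K$, and complete $H_x=\sum_ic_iv_i^\top$ to a right inverse. Carlson's inequality gives $\sum_j\chi_j(v_i)\le\sqrt{\pi\lambda_i}$. By (5) and Lemmas 2 and 3,
$$S_\infty(H,A)\le\frac{\sqrt\pi}{\mu}\sum_i|Dv_i|\sqrt{\lambda_i}\le\frac{\sqrt{\pi n\operatorname{tr}(D^2M)}}{\mu}\le\frac{\sqrt{2\pi}\,n}{\mu}.$$

For the second, let $N$ be finite and put
$$F_1=\begin{bmatrix}\beta\mu D^{-1}\\0\end{bmatrix},\qquad V_1=\frac{\sqrt{\ln(eN)}}{\mu}DL^{1/2}.$$
Lemma 2 gives $F_1\mathbb B\subseteq\operatorname{conv}\{\pm z_t\}$, and Lemma 3 gives $\|V_1\|_F=\sqrt{n\ln(eN)}/\mu$. By Cauchy–Schwarz,
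$$\beta\sum_{j<N}\chi_j(a_t)\le\beta\sqrt{\ln(eN)}\,|L^{1/2}a_t|=|(F_1V_1)^\top h_t|.$$
Lemma 4 therefore provides $H$ with $S_N(H,A)\le\sqrt{\pi n\ln(2T)\ln(eN)}/\mu$.

Apply both constructions to $A_c$. They show that the tuned right inverse has $S_N(H,A_c)\le1/6$. By (4),
$$\mathcal R_k\subseteq\hat{\mathcal R}_k\subseteq\tfrac32\sum_{j<k}A_c^j\mathcal Z_w\qquad\text{for }k\le N.$$
Applying $\omega_H$ gives $S_N(H,A)\le\frac32\cdot\frac16=\frac14$, so the output is accurate. ∎

**Remark 1 (Other initial and input sets).** Let $N$ be finite, and let $\mathcal R_k(\rho)$ be the true reachable set under the noise bound $\rho\mathcal Z_w$. Suppose that the sets $\mathcal R_k(0)\times\mathcal U_k$, $k<N$, lie in an ellipsoid $F_2\mathbb B$, where $F_2$ is square and $\mu F_2\mathbb B\subseteq\operatorname{conv}\{\pm z_t\}$. Apply Lemma 4 with $F=[F_1\ \ \mu F_2]/\sqrt2$ and $V=\sqrt2\operatorname{diag}(V_1,I/\mu)$. This gives one right inverse for which both $S$ and $\varphi$ in Lemma 1 can be taken to be
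$$\varepsilon=\mu^{-1}\sqrt{2\pi\ln(2T)\,(n\ln(eN)+n+m)} .$$
If $\varepsilon<1/2$, then $\hat{\mathcal R}_k\subseteq\mathcal R_k\big(\frac{1+2\varepsilon}{1-2\varepsilon}\big)$ for $k\le N$.

## 4. Lower Bounds on the Required Margin

Our examples need a filter with a small $H_\infty$ gain whose peak gain builds up within a prescribed time. We combine two classical sources of large peak gain: an all-pass filter with widely separated poles, and a Rudin–Shapiro polynomial.

**Lemma 5.** *Let $\ell\ge1$ be an integer, let $b\ge1$ be a power of two, and put $N_0=b\,2^{12(\ell-1)}$. There is a real sequence $(g_j)_{j\ge0}$ with*
$$\max_{|\zeta|=1}\Big|\sum_jg_j\zeta^j\Big|\le1,\qquad\gamma:=\sum_{j<N_0}|g_j|\ge\frac{\ell\sqrt b}{3},$$
*and with the following property. For every $\eta>0$ and $n'\ge b\ell$, there are a Schur stable $A_0\in\mathbb R^{n'\times n'}$ and a vector $f_0$ such that*
$$A_0^jf_0=g_je_1+v_j,\qquad v_j\perp e_1,\qquad\sum_j|v_j|\le\eta .$$

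**Proof.** Let $\tau=\ln16$ and $\lambda_i=\tanh((i-\frac12)\tau)$, and consider the Blaschke product
$$\mathsf B(\zeta)=\prod_{i=1}^{\ell-1}\frac{\lambda_i-\zeta}{1-\lambda_i\zeta}=\sum_j\alpha_j\zeta^j .$$
It has modulus one on the unit circle, so $\sum_j\alpha_j^2=1$. At the points $\zeta_k=\tanh(k\tau)$, $k=0,\dots,\ell-1$, its factors equal $\tanh((i-k-\frac12)\tau)$. Hence $\mathsf B(\zeta_k)$ has sign $(-1)^k$. Since $\tanh x\ge1-2e^{-2x}$,
$$|\mathsf B(\zeta_k)|\ge\prod_{j\ge0}\tanh^2((j+\tfrac12)\tau)\ge1-4\sum_{j\ge0}16^{-2j-1}>0.74 .$$

Let $N_1=e^{3(\ell-1)\tau}=N_0/b$ and $x=k\tau$. By Cauchy–Schwarz and $\tanh x\le\exp(-2e^{-2x})$,
$$\Big|\sum_{j\ge N_1}\alpha_j\zeta_k^j\Big|\le\zeta_k^{N_1}\cosh x\le\exp(x-2e^x)\le e^{-2}.$$
The polynomial $\sum_{j<N_1}\alpha_j\zeta^j$ thus alternates in sign at the $\zeta_k$, with modulus at least $1/2$. Its modulus at zero plus its total variation on $[0,1]$ is at most $\sum_{j<N_1}|\alpha_j|$. This sum is therefore at least $\ell/2$.

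Define $g(\zeta)=\sum_jg_j\zeta^j=P_b(\zeta)\mathsf B(\zeta^b)/\sqrt{2b}$. Then $|g|\le1$ on the unit circle. Each $\alpha_j$ appears in $b$ distinct coefficients, so $\gamma\ge b(\ell/2)/\sqrt{2b}\ge\ell\sqrt b/3$.

The transfer function $z^{-1}g(1/z)$ is stable, strictly proper and of degree at most $b\ell$. Take a stable realization of dimension $n'$ whose output is the first coordinate. Scaling down the other coordinates gives the last claim. ∎

In both constructions below, the trajectories have length one, the recorded noise is zero, and $B=0$. The regressors consist of state samples $(x_t,0)$ and the $m$ input samples $(0,e_i)$. Consequently $X_+H=[A\ 0]$ and $\sum_tx_ta_t^\top=I$ for every right inverse.

The first construction uses two orthonormal bases as samples. No right inverse treats both bases well, and the dynamics can amplify the noise along a sample that is treated badly.

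**Theorem 3.** *Let $b\ell\le n-1$, let $\gamma$ and $N_0$ be as in Lemma 5, and let $\kappa>0$. There is a regressor matrix $\Phi$ with $2n+m$ columns that has the following property. For each right inverse $H$, there are a system, a noise zonotope, and data with regressors $\Phi$ and margin $\kappa$ such that, at step $k=N_0+1$:*

*(a) if $\kappa<\gamma/3$, a consistent model reaches a state outside $2\mathcal R_k$;*

*(b) if $\kappa\le\gamma\sqrt n/9$, a fixed model in $\mathcal M_\Sigma(H)$ reaches a state outside $2\mathcal R_k$.*

**Proof.** *Regressors.* Let $\Omega$ be the Hartley matrix, with entries $n^{-1/2}(\cos\frac{2\pi ij}n+\sin\frac{2\pi ij}n)$. It is orthogonal, and its entries have modulus at most $\sqrt{2/n}$. Let $\mathcal S$ consist of the $2n$ columns of $I$ and $\Omega$. The state samples are $\sigma x$ for $x\in\mathcal S$, where $\sigma=3\kappa$.

Given $H$, let $H_1$ and $H_2$ be the blocks of $\sigma H_x$ belonging to the two bases. Then $H_1+\Omega H_2=I$, so
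$$n=\operatorname{tr}(\Omega^\top H_1\Omega)+\operatorname{tr}(\Omega H_2)\le\sqrt{2/n}\,\sum_i\big(\|H_1\Omega e_i\|_1+\|H_2e_i\|_1\big).$$
Hence some $x_*\in\mathcal S$ satisfies
$$\|H_xx_*\|_1\ge\sqrt{n/8}\,/\sigma.\tag{7}$$

*System.* Choose a unit vector $y\perp x_*$. On $y^\perp$, let $A$ and $f_0$ be given by Lemma 5, with $x_*$ in the role of $e_1$. Set $Ay=0$. Let $F=[f_0\ \ \eta y]$ and $\mathcal Z_w=\langle0,F\rangle$.

*Margin.* If $[A'\ B']\in\mathcal N(\kappa)$, then $A'-A=f_0\theta_1^\top+\eta y\theta_2^\top$ with $|\theta_i^\top x|\le1/3$ for all $x\in\mathcal S$. In particular, $|\theta_i^\top x_*|\le1/3$ and $|\theta_i|\le\sqrt n/3$. Thus $A'=A+F\Delta E$, where
$$E=\begin{bmatrix}x_*^\top\\\sqrt n\,(I-x_*x_*^\top)\end{bmatrix},\qquad\Delta=\begin{bmatrix}\theta_1^\top x_*&\theta_1^\top/\sqrt n\\\theta_2^\top x_*&\theta_2^\top/\sqrt n\end{bmatrix},\qquad\|\Delta\|\le\frac23 .$$
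On the unit circle, $\|E(zI-A)^{-1}F\|\le1+2\sqrt n\,\eta$. For small $\eta$, the small gain theorem gives margin $\kappa$.

*Reachable states.* Fix a vector $\theta$ independent of $\eta$, and consider the state matrix $A+\eta y\theta^\top$. Write the state as $\xi+\eta vy$ with $\xi\perp y$. The dynamics are
$$\xi(k+1)=A\xi(k)+f_0w_1(k),\qquad v(k+1)=w_2(k)+\theta^\top\xi(k)+\eta(\theta^\top y)v(k),$$
with $|w_1|,|w_2|\le1$. The true system has $\theta=0$, so $|v|\le1$ on every $\mathcal R_k$.

Choose $w_2=1$ and $w_1(N_0-1-j)=\operatorname{sign}g_j$ for $j<N_0$. Then $|\xi(k)|\le\gamma+\eta$ for $k\le N_0$, and $|\xi(N_0)-\gamma x_*|\le\eta$. Hence
$$v(N_0+1)\to1+\gamma\,\theta^\top x_*\qquad\text{as }\eta\to0 .$$
If $\gamma\,\theta^\top x_*>1$, this state lies outside $2\mathcal R_{N_0+1}$ for all small $\eta$.

For (a), take $\theta=x_*/\sigma$. The model $[A+\eta y\theta^\top\ \ 0]$ is consistent, because $|x_*^\top x|\le1$ on $\mathcal S$. Also $\gamma\,\theta^\top x_*=\gamma/(3\kappa)>1$.

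For (b), let $s$ be the sign vector of $H_xx_*$. Since $-\eta ys^\top\in\mathcal M_w$, the model $[A\ 0]+\eta ys^\top H$ belongs to $\mathcal M_\Sigma(H)$. It has $\theta=H_x^\top s$, and (7) gives $\gamma\,\theta^\top x_*\ge\gamma\sqrt{n/8}/(3\kappa)>1$. ∎

**Remark 2.** The separation does not need long horizons. Take $\ell=1$ and the largest admissible $b$. With $2n+m$ samples and horizon $n$, every rule $\Phi\mapsto H$ fails on some instance with margin $n/40$. The tuned right inverse needs only a margin of order $\sqrt{n\ln n\ln(n+m)}$ at this size.

The second construction defeats all right inverses at once. It runs many copies of the filter and places the samples densely on low-dimensional spheres.

**Theorem 4.** *Let $\ell,q,J$ be positive integers, put $p=Jq$ and $N_0=2^{12(\ell-1)}$, and suppose that $p\ell\le n$. Let $0<\kappa\le\ell\sqrt{pq}/720$. There are a system, a noise zonotope and data with margin $\kappa$ such that, for every right inverse,*
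$$\hat{\mathcal R}_{(i+1)N_0}\not\subseteq2^i\,\mathcal R_{(i+1)N_0}\qquad\text{for all }i\ge1 .$$
*The data have at most $(n+m)5^q$ samples, and exactly $n+m$ samples if $q=1$.*

**Proof.** *System.* Take $p$ uncoupled copies of the system in Lemma 5 with $b=1$, $n'=\ell$ and $\eta=1/2$. Pad with zeros to dimension $n$, and list the $p$ output coordinates first. Let $F\in\mathbb R^{n\times p}$ collect the copies of $f_0$, and let $\Pi\in\mathbb R^{p\times n}$ select the first $p$ coordinates. Then
$$\Pi A^jF=g_jI_p,\qquad\max_{|z|=1}\|(zI-A)^{-1}F\|\le3/2 .$$
The Euclidean ball is a limit of zonotopes, so there is a centered zonotope $\mathcal W\subset\mathbb R^p$ with $\frac12\mathbb B\subseteq\mathcal W\subseteq\mathbb B$. Set $\mathcal Z_w=F\mathcal W$.

*Data.* Let $\mathcal S_q$ be a $\frac12$-net of the unit sphere of $\mathbb R^q$ with at most $5^q$ points. For $q=1$, take $\mathcal S_1=\{1\}$ instead. In both cases, $\operatorname{conv}(\pm\mathcal S_q)\supseteq\frac12\mathbb B$.

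Split the first $p$ coordinates into $J$ blocks of size $q$, and let $\sigma=3\kappa$. The state samples are a copy of $2\sigma\sqrt J\,\mathcal S_q$ in each block, together with $\sigma\sqrt n\,e_i$ for $i>p$. This gives the stated sample counts.

*Margin.* By Cauchy–Schwarz, the symmetric convex hull of the state samples contains the ball of radius $\sigma$ in the first $p$ coordinates. The same holds for the remaining coordinates. The hull therefore contains $(\sigma/\sqrt2)\mathbb B\supseteq2\kappa\mathbb B$.

For $[A'\ B']\in\mathcal N(\kappa)$, it follows that $(A'-A)(2\kappa\mathbb B)\subseteq\kappa F\mathbb B$. Thus $A'=A+F\Delta$ with $\|\Delta\|\le1/2$, and the small gain theorem gives margin $\kappa$.

*Loop gain.* Fix any right inverse, and put $s_j=\sum_t\max_{w\in\mathcal W}|a_t^\top A^jFw|$. We have $|\Pi x_t|\le2\sigma\sqrt J$, so $\Pi x_t\in4\sigma\sqrt J\,\mathcal W$. Since $\sum_tx_ta_t^\top=I$,
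$$p|g_j|=|\operatorname{tr}(\Pi A^jF)|=\Big|\sum_ta_t^\top A^jF\Pi x_t\Big|\le4\sigma\sqrt J\,s_j .$$
Summing over $j$ gives
$$\sum_{j<N_0}s_j\ge\frac{\ell\sqrt{pq}}{36\kappa}\ge20 .$$

*Divergence.* By (3),
$$\hat{\mathcal R}_k=\sum_{j<k}r_{k-1-j}A^j\mathcal Z_w,\qquad\text{where }r_k=1+\sum_{j<k}s_jr_{k-1-j}.$$
By induction, $r_k$ is nondecreasing. Hence $r_k\ge20r_{k-N_0}$ for $k\ge N_0$, and so $r_{iN_0}\ge20^i$.

Let $\bar w=\max_{w\in\mathcal W}w_1$. At $k=(i+1)N_0$, the half-width of $\hat{\mathcal R}_k$ in the first coordinate is
$$\bar w\sum_{j<k}|g_j|r_{k-1-j}\ge\bar w\,20^i\ell/3 .$$
By the peak gain bound, the half-width of $\mathcal R_k$ is at most $\bar w\sum_j|g_j|\le3\ell\bar w$. The ratio is at least $20^i/9>2^i$. ∎

**Remark 3.** For $\ell=n$ and $p=q=1$, the matrix $\Phi$ is square, so $\mathcal M_\Sigma(H)$ is exactly the set of consistent models. The recursion still diverges at margin $n/720$. Margin one already keeps all consistent trajectories in a fixed ellipsoid. Together with Theorem 2(c), this shows that even boundedness of (2) requires a margin of exact order $n$, and that tightening the model set cannot remove this cost.

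**Proof of Theorem 1.** The upper bounds follow from Theorem 2. For the lower bounds, recall that all three margins are at least one by definition.

For $\kappa_{\rm opt}$ and $\kappa_{\rm reg}$, apply Theorem 3 with
$$\ell=\min\{n-1,\ 1+\lfloor\tfrac1{12}\log_2(N/n)\rfloor\},$$
and let $b$ be the largest power of two not exceeding $(n-1)/\ell$. Then $N_0+1\le(n-1)N/n+1\le N$ and $2n+m\le T$. Also $\gamma\ge\sqrt{n\ell}/6$. Since $N\ge n^2$, we have $\ell\ge\min\{n/2,\frac1{24}\log_2N\}$. Thus $\gamma$ is at least a constant multiple of $\Psi$, which gives both bounds.

For $\kappa_{\rm mz}$, put
$$\bar\ell=1+\lfloor\tfrac1{12}\log_2(N/2)\rfloor,\qquad\bar q=\max\{1,\lfloor\log_5\sqrt T\rfloor\}.$$
Apply Theorem 4 with $\ell=\min\{\bar\ell,n\}$, $q=\min\{\bar q,\lfloor n/\ell\rfloor\}$ and $J=\lfloor n/(\ell q)\rfloor$. Then $2N_0\le N$. There are at most $T$ samples, because $n+m\le\sqrt T$. Moreover, $p\ge n/(2\ell)$ and $\ell q\ge\min\{\bar\ell\bar q,n/2\}$. Therefore
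$$\ell\sqrt{pq}\ge\sqrt{n\ell q/2}\ge\tfrac12\min\Big\{n,\sqrt{n\bar\ell\bar q}\Big\}\asymp\min\{n,\Psi\sqrt{\ln T}\}.\qquad∎$$

## 5. Evaluation

The constants in the lower bounds are not optimized. The following example, evaluated in closed form from (3), shows that the choice of right inverse already matters in moderate dimension.

Let $n=16$, $m=0$, $A=I/2$ and $\mathcal Z_w=\langle0,e_1\rangle$. Let the recorded noise be zero and $\Phi=4[I\ \ \Omega]$, where $\Omega$ is now an orthogonal Hadamard matrix with entries $\pm1/4$. Every $\hat{\mathcal R}_k$ is a segment along $e_1$, and its half-width obeys
$$\rho_{k+1}=(\tfrac12+\|He_1\|_1)\rho_k+1 .$$
The pseudoinverse has $\|He_1\|_1=5/8$. The tuned right inverse attains the minimum $1/4$.

| Half-width | Formula | $k=5$ | $k=10$ | $k=20$ |
|---|---|---|---|---|
| True model | $2(1-2^{-k})$ | 1.94 | 2.00 | 2.00 |
| Tuned right inverse | $4(1-(3/4)^k)$ | 3.05 | 3.77 | 3.99 |
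| Pseudoinverse | $8((9/8)^k-1)$ | 6.42 | 17.98 | 76.36 |

The model $A+e_1e_1^\top/4$ is consistent and has exactly the reachable sets of the middle row. No guaranteed method can improve on that row.

## 6. Conclusion

We determined, up to absolute constants, the stability margin required for factor-two enclosures of the noise-driven reachable sets, for $T\ge(n+m)^2$ and $N\ge n^2$. By this measure, a tuned right inverse brings the matrix zonotope recursion within $O(\sqrt{\ln T})$ of the best guaranteed method. On an infinite horizon, it is within a constant. Right inverses chosen from the regressors alone need at least a constant times $\sqrt n$ more margin than the best method.

These are worst-case statements for linear systems. Our lower bounds use one-step experiments with zero recorded noise and allow lower-dimensional noise zonotopes. They do not settle the thresholds for a single long trajectory or for random noise.
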